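\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Vot}{\mathcal{V}}
\newcommand{\sco}{\mathsf{sco}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\collapse}{\mathsf{coNP}\subseteq\mathsf{NP/poly}}

\title{Approximating Submodular Thiele Rules on Biclique-Free Profiles\\
to Within a Fraction of a Seat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the election of $k$ candidates under Thiele rules in which every voter has her
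own non-negative, non-increasing weight vector. Let $\OPT_k$ be the best score of $k$
candidates, and suppose that no $d$ voters approve $d$ common candidates. Gupta, Jain,
Saha, Saurabh and Upasana (2025) reach score $(1-\epsilon)\OPT_k$ in time
$(dk/\epsilon)^{O(d^2k)}$ times a polynomial, when the first weights of the voters are
within a constant factor of each other. We give a deterministic algorithm that needs no
such bound, runs in time $(2k/\epsilon)^{O(dk)}$ times a polynomial, and reaches score
\[
\OPT_k-\epsilon\,(\OPT_{k+1}-\OPT_k).
\]
Thus it loses only an $\epsilon$-fraction of the value of one extra seat. The algorithm
extends to profiles of bounded semi-ladder index and to matroid constraints. The linear
dependence of its exponent on $d$ is optimal unless $\FPT=\Wone$.

Without a matroid constraint, we also find in polynomial time a set of
$(2k)^{O(d^2)}\epsilon^{-O(d)}$ candidates that contains a committee with this guarantee.
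The quadratic exponent is necessary unless $\collapse$. As a consequence, \textsc{Partial
Set Cover} has a lossy kernel of polynomial size when the semi-ladder index is bounded,
which answers a question of Kundu, Saha, Saurabh and Upasana (2026).
\end{abstract}

\section{Introduction}

In an approval-based \textsc{Multiwinner Election} there are a set $\Cand$ of $m$
candidates and a set $\Vot$ of $n$ voters, and voter $v$ approves a set
$A_v\subseteq\Cand$. The task is to choose a \emph{committee} of $k$ candidates. Under a
Thiele rule, a voter gains $\lambda_j$ from the $j$-th committee member whom she approves.
The Chamberlin--Courant rule (CC) has $\lambda=(1,0,0,\dots)$, and Proportional Approval
Voting (PAV) has $\lambda_j=1/j$. Following Gupta et al.~\cite{GJSSU}, we let every voter
$v$ have her own vector $\lambda^v_1\ge\lambda^v_2\ge\dots\ge0$. The score
\[
\sco(S)=\sum_{v\in\Vot}\ \sum_{j=1}^{|A_v\cap S|}\lambda^v_j
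\]
is then monotone and submodular, and the problem of maximizing it is called
\textsc{Submodular Multiwinner Election} (\textsc{SM-MwE}). For CC with weighted voters it
is weighted \textsc{Maximum Coverage}.

\medskip\noindent
\textbf{Context of Our Results.}
The greedy algorithm has ratio $1-1/e$~\cite{NWF}, and already for CC no polynomial-time
algorithm has a better constant ratio unless $\mathsf P=\mathsf{NP}$~\cite{Feige}.
Skowron and Faliszewski~\cite{SF} and Skowron~\cite{Skowron} obtained fixed-parameter
approximation schemes (FPT-AS) for approval sets of bounded size. Gupta et
al.~\cite{GJSSU} extended these to \emph{$K_{d,d}$-free} profiles, in which no $d$ voters
approve $d$ common candidates. Their main theorem is an FPT-AS with running time
$(dk/\epsilon)^{O(d^2k)}$; in this section we omit polynomial factors. They also give a
lossy kernel with $(dk/\epsilon)^{O(d^2)}$ candidates, and a $(dk)^{O(d^2k)}$-time
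algorithm that reaches score $\OPT_k$ with $k+1$ candidates. Their bounds treat the ratio
$\min_v\lambda^v_1/\max_v\lambda^v_1$ as a constant. To our knowledge, they are the best
bounds published for \textsc{SM-MwE} on these profiles.

More is known for coverage. On unweighted $K_{d,d}$-free instances, Jain et
al.~\cite{Jain} gave an FPT-AS with time $(dk/\epsilon)^{O(dk)}$, and
Manurangsi~\cite{Man} gave a lossy kernel with $(dk/\epsilon)^{O(d)}$ sets. An FPT-AS
exists even for bounded VC-dimension~\cite{BKL}, with time exponential in $1/\epsilon$.
Two recent papers treat weighted coverage with \emph{semi-ladder index} at most $h$
(Definition~\ref{def:ladder}). This class contains the $K_{d,d}$-free instances for
$h=2d-1$.

Kundu et al.~\cite{KSSU} give a randomized $(1-\epsilon)$-approximation in time
$(2k/\epsilon)^{O(hk)}$, also under a matroid constraint, and an algorithm that meets a
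coverage target with one extra set. They derandomize using weighted nets. They ask whether
\textsc{Partial Set Cover} has a lossy kernel on these instances, or even when each
element lies in at most three sets. Kar, Saha and Sahu~\cite{KSS} approximate the
\emph{uncovered} weight within $1+\epsilon$ in time
$(hk/\epsilon)^{O((h^2k/\epsilon)\log(2k/\epsilon))}$. For unit weights on
$K_{d,d}$-free instances their time is $(dk/\epsilon)^{O(dk)}$.

\medskip\noindent
\textbf{Our results and overview.}
We measure the error against $\Delta_k=\OPT_{k+1}-\OPT_k$, the value of one more seat.
This is at most $\OPT_k$, and it can be far smaller. For example, add a seat and a
candidate with a huge bloc of new supporters who approve nobody else. Every committee
containing this candidate becomes $(1-\epsilon)$-optimal, while the value of one more seat
does not change. For \textsc{SM-MwE} with arbitrary rational weights and semi-ladder index
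at most $h$, we prove the following.

\begin{itemize}
\item A committee of score at least $\OPT_k-\epsilon\Delta_k$ can be found
deterministically in time $(2k/\epsilon)^{O(hk)}$, and the same holds under a matroid
constraint (Theorem~\ref{thm:main}). Compared with the main theorem of~\cite{GJSSU}, the
exponent drops from $d^2k$ to $dk$, the base is free of $d$ and of the weights, the error
is smaller, and the class of profiles is larger.

\item Without a matroid constraint, the instance can be reduced in polynomial time to
$(2k)^{O(h^2)}\epsilon^{-O(h)}$ candidates at a loss of $\epsilon\Delta_k$. If a loss of
$\epsilon\OPT_k$ is acceptable, then $\lceil2k/\epsilon\rceil^{h+1}$ candidates suffice
(Theorem~\ref{thm:kernel}).

\item Without a matroid constraint, $k+1$ candidates of score at least $\OPT_k$ can be
found in time $(2k)^{O(hk)}$ (Theorem~\ref{thm:additive}). Moreover, \textsc{Partial Set
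Cover} has a lossy kernel of size $(2k)^{O(h^3)}$ that loses at most two sets
(Theorem~\ref{thm:psc}). This answers the question of~\cite{KSSU}.

\item Unless $\FPT=\Wone$, the exponent of $1/\epsilon$ cannot be made sublinear in $d$,
even for CC or PAV and the ordinary $(1-\epsilon)$ guarantee (Theorem~\ref{thm:time-lb}).
Unless $\collapse$, the exponent $h^2$ in the number of candidates is necessary
(Theorem~\ref{thm:size-lb}).
\end{itemize}

For coverage with the ordinary guarantee, the exponent $O(hk)$ was known, and we do not
optimize its constant. The guarantee $\epsilon\Delta_k$ and its kernel are, to our
knowledge, new even for coverage. This one guarantee implies those of the three kinds of
approximation above: for the score, for the missed score, and for the committee size. In
particular, it improves the time of~\cite{KSS} for weighted instances from exponential in
$1/\epsilon$ to $(2k/\epsilon)^{O(hk)}$.

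Several of our tools come from earlier work. Keeping a family of eligible candidates for
each seat, and bounding the depth of the branching by a semi-ladder, is due to
Guillemot~\cite{Gui} and Kundu et al.~\cite{KSSU}. Replacing an element by a member of a
small matroid representative set is standard; see~\cite{HW}. Our Lemma~\ref{lem:sieve} is
a fractional, order-respecting relative of the sunflower-type rules
in~\cite{PRS,Man,Gui}. Lemma~\ref{lem:sens} adapts the peeling argument of Varadarajan and
Xiao~\cite{VX}. What we add is an exchange analysis at the scale $\Delta_k$, a count of
the search tree that needs no small nets, and a way to compute one weight function that is
close to the marginal weights of all near-optimal committees.

\section{The problem in the OWA framework}\label{sec:prelim}

We use the ordered weighted average (OWA) formulation of~\cite{Skowron,GJSSU}. The
\emph{profile graph} joins each voter $v$ to the candidates in $A_v$, and $N(\cdot)$
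denotes neighborhoods in it. We set $\lambda^v_j=0$ for $j>|A_v|$. For a function $\mu$
and a set $X$, we write $\mu(X)=\sum_{x\in X}\mu(x)$. We write $S+c$ and $S-c$ for adding
and removing a candidate. Throughout, $1\le k\le m$, $n\ge1$, $h\ge1$ and
$0<\epsilon\le1$. The input length $|I|$ includes the weights and $\epsilon$ in binary,
and the degrees of all polynomial running times are independent of $h$.

The \emph{marginal weight} of $v$ at $S\subseteq\Cand$ is
$w_S(v)=\lambda^v_{|A_v\cap S|+1}$. For $o,c\notin T$ we have
\begin{align}
\sco(T+c)-\sco(T)&=w_T(N(c)),\label{eq:marg}\\
\sco(T+o)-\sco(T+c)&=w_T(N(o)\setminus N(c))-w_T(N(c)\setminus N(o)).\label{eq:swap}
\end{align}

Let $\OPT_j$ be the largest score of at most $j$ candidates, and let
$\Delta_j=\OPT_{j+1}-\OPT_j$. In Section~\ref{sec:algo} the committees are the bases of a
loopless matroid of rank $k$ on $\Cand$, given by an independence oracle. (Loops lie in no
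basis and can be deleted.) There, $\OPT$ is the largest score of a basis, and
\[
\Delta=\max\{\sco(S+c): S\text{ is a basis},\ c\in\Cand\}-\OPT .
\]
For the uniform matroid, $\OPT=\OPT_k$ and $\Delta=\Delta_k$.

\begin{lemma}\label{lem:delta}
{\rm(a)} $0\le\Delta\le\min\{\OPT,\ \sco(\Cand)-\OPT\}$.\quad
{\rm(b)} $\Delta_{k+1}\le(k+1)\Delta_k$.
\end{lemma}
\begin{proof}
(a) Every candidate lies in a basis, so $\sco(S+c)\le\sco(S)+\sco(\{c\})\le2\OPT$ for
every basis $S$. The other two bounds follow from monotonicity.

(b) Let $O$ attain $\OPT_k$ and let $O'$ attain $\OPT_{k+2}$. Adding one candidate to $O$
gains at most $\Delta_k$. By submodularity,
$\OPT_{k+2}\le\sco(O\cup O')\le\OPT_k+(k+2)\Delta_k$. Now subtract
$\OPT_{k+1}=\OPT_k+\Delta_k$.
\end{proof}

\begin{definition}[\cite{FPST}]\label{def:ladder}
A \emph{semi-ladder} of order $t$ is a sequence $(v_1,c_1),\dots,(v_t,c_t)$ of
voter--candidate pairs such that $c_i\notin A_{v_i}$ for all $i$, and $c_j\in A_{v_i}$ for
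all $i<j$. The \emph{semi-ladder index} of a profile is the largest order of a semi-ladder
in it.
\end{definition}

Reversing the sequence shows that the definition is symmetric in voters and candidates.
The voters of a semi-ladder have distinct approval sets. Hence neither deleting vertices
nor duplicating voters increases the index. The next facts are well known.

\begin{lemma}\label{lem:ladder}
{\rm(a)} A $K_{d,d}$-free profile has semi-ladder index at most $2d-1$.
{\rm(b)} If the index is at most $h$ and $K\subseteq\Cand$, then there are at most
$(|K|+1)^h$ distinct sets $A_v\cap K$.
\end{lemma}
\begin{proof}
(a) In a semi-ladder of order $2d$, the voters $v_1,\dots,v_d$ all approve
$c_{d+1},\dots,c_{2d}$.

(b) If the approval sets shatter $\{c_1,\dots,c_t\}$, choose $v_i$ with trace
$\{c_{i+1},\dots,c_t\}$. This is a semi-ladder, so the VC-dimension is at most $h$. The
bound now follows from the Sauer--Shelah lemma~\cite{Sauer}.
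\end{proof}

\section{FPT-AS for \textsc{SM-MwE}}\label{sec:algo}

\paragraph{Overview of the algorithm.}
For each seat $j$ we keep a nonempty set $C_j$ of eligible candidates, and we fill the
seats in order. Voters who approve all of $C_j$ are sure to be represented by seat $j$.
This gives an upper bound $w$ on the marginal weights. For the current seat we try the
candidates $c$ that look best under $w$. If taking $c$ loses more than
$\epsilon\Delta/k$, then the target committee overlaps $N(c)$ in a way that $w$ does not
yet reflect. This overlap is a large \emph{fraction} of $w(N(c))$, because otherwise an
extra seat for $c$ would be worth too much. So we can guess a voter in the overlap and
shrink one of the sets $C_j$.

We call $\textsc{Branch}(1;\Cand,\dots,\Cand)$ (Algorithm~\ref{alg:branch}) and output the
best recorded basis. The algorithm uses neither $h$ nor $\Delta$.

\begin{algorithm}[ht]
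\caption{$\textsc{Branch}(i;C_1,\dots,C_k)$, where $C_1,\dots,C_{i-1}$ are singletons and
$\rho=\epsilon/(3k^2)$}\label{alg:branch}
\begin{algorithmic}[1]
\If{$i=k+1$} record $C_1\cup\dots\cup C_k$ if it is a basis, and \textbf{return}.
\EndIf
\State For each $j\in[k]$, let $X_j=\{v\in\Vot: C_j\subseteq A_v\}$.
\State For each $v\in\Vot$, let $b(v)=|\{j:v\in X_j\}|$ and $w(v)=\lambda^v_{b(v)+1}$.
\State Scan the candidates $c\in C_i$ by non-increasing $w(N(c))$, adding $c$ to an
initially empty set $B$ whenever $B$ stays independent.
\For{$c\in B$}
  \State Recurse with $C_i$ replaced by $\{c\}$ and $i$ replaced by $i+1$.
  \Comment{\emph{filling} step}
  \If{$w(N(c))>0$}
    \For{$j\in[k]$}
      \State $H\gets\{o\in C_j: w((N(c)\cap N(o))\setminus X_j)\ge\rho\,w(N(c))\}$
      \label{line:H}
      \While{$H\ne\emptyset$}\label{line:while}
        \State Choose $v\in\Vot\setminus X_j$ that maximizes $|H\cap A_v|$.
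        \State Recurse with $C_j$ replaced by $H\cap A_v$ and the same $i$.
        \Comment{\emph{refining} step}
        \State $H\gets H\setminus A_v$
      \EndWhile
    \EndFor
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance of \textsc{SM-MwE} with
semi-ladder index at most $h$ and a loopless matroid of rank $k$ on $\Cand$, runs in time
$(4k^5/\epsilon)^{(h+1)k}\,|I|^{O(1)}$ and outputs a basis $S$ with
\[
\sco(S)\ge\OPT-\epsilon\Delta .
\]
In particular, $\sco(S)\ge(1-\epsilon)\OPT$ and
$\sco(\Cand)-\sco(S)\le(1+\epsilon)(\sco(\Cand)-\OPT)$. On $K_{d,d}$-free profiles the
running time is $(4k^5/\epsilon)^{2dk}\,|I|^{O(1)}$.
\end{theorem}

\begin{proof}
The last two sentences follow from the first by Lemmas~\ref{lem:delta}(a)
and~\ref{lem:ladder}(a). We bound the recursion tree, and then show that it has a leaf
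with the required score.

\begin{claim}\label{cl:depth}
The recursion tree has depth at most $(h+1)k$.
\end{claim}
\begin{proof}
A path from the root has at most $k$ filling steps. Consider its refining steps for a
fixed seat $j$, and let $v_1,\dots,v_t$ be their voters. Just before the $s$-th of them we
have $v_s\notin X_j$, so some $c_s\in C_j$ is not approved by $v_s$. From that step on,
$C_j\subseteq A_{v_s}$. Thus $(v_1,c_1),\dots,(v_t,c_t)$ is a semi-ladder, and $t\le h$.
\end{proof}

\begin{claim}\label{cl:nodes}
The recursion tree has at most $2m(4k^5/\epsilon)^{(h+1)k}$ nodes.
\end{claim}
\begin{proof}
Whenever the loop in Line~\ref{line:while} is entered, the definition of $H$ gives
\[
\sum_{v\in N(c)\setminus X_j}w(v)\,|H\cap A_v|\ \ge\ \rho\,w(N(c))\,|H| .
\]
So the chosen voter has $|H\cap A_v|\ge\rho|H|$. Hence the loop terminates, its children
have nonempty sets that partition the initial $H$, and the $t$-th of these sets has size
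at most $(1-\rho)^{t-1}|C_j|$.

Give a node the potential $\Pi=\prod_j|C_j|^{1/k}\ge1$. The root has potential $m$. Since
$(1-\rho)^{1/k}\le1-\rho/k$, the children created by one execution of the loop have total
potential at most $\Pi\sum_{t\ge0}(1-\rho/k)^t=\Pi k/\rho$. As $|B|\le k$, a node executes
the loop at most $k^2$ times and has at most $k$ filling children. So all its children
together have potential at most $(k+k^3/\rho)\Pi\le(4k^5/\epsilon)\Pi$. There are
therefore at most $m(4k^5/\epsilon)^t$ nodes at depth $t$. Summing over $t\le(h+1)k$
proves the claim.
\end{proof}

Each node takes polynomial time, so the time bound follows. Call a node
$(i;C_1,\dots,C_k)$ \emph{good} if there is a basis $O=\{o_1,\dots,o_k\}$ with
$o_j\in C_j$ for all $j$ and
\[
\sco(O)\ge\OPT-(i-1)\epsilon\Delta/k .
\]
The root is good, and a good node with $i=k+1$ records a basis as required. The tree is
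finite, so the next claim completes the proof.

\begin{claim}\label{cl:good}
Every good node with $i\le k$ has a good child.
\end{claim}
\begin{proof}
Let $O$ be a witness, and let $T=O-o_i$. The members $c$ of $B$ with
$w(N(c))\ge w(N(o_i))$ span $o_i$, by the construction of $B$. The set $T$ does not span
$o_i$, so it fails to span one of these members. Fix such a member $c$. Then $T+c$ is a
basis. If $\sco(T+c)\ge\sco(O)-\epsilon\Delta/k$, the filling child of $c$ is good. So
assume that
\begin{equation}\label{eq:bad}
\sco(O)-\sco(T+c)>\epsilon\Delta/k\ge0 .
\end{equation}
In particular $c\ne o_i$, and so $c\notin O$.

Put $Y_j=N(o_j)\setminus X_j$, $Y=\bigcup_jY_j$ and $y=w(N(c)\cap Y)$. Since
$X_j\subseteq N(o_j)$, a voter $v\notin Y$ approves $o_j$ exactly when $v\in X_j$. Thus
\begin{equation}\label{eq:outside}
w_O(v)=w(v)\qquad\text{for all }v\notin Y.
\end{equation}

We first show that $y$ is large. A voter $v\in N(o_i)\setminus N(c)$ is not in $X_i$,
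because $c\in C_i$. She therefore approves at least $b(v)$ members of $T$, and
$w_T(v)\le w(v)$. A voter $v\in N(c)\setminus N(o_i)$ has $w_T(v)=w_O(v)$, which equals
$w(v)$ unless $v\in Y$. By~\eqref{eq:swap},
\begin{align*}
\sco(O)-\sco(T+c)&\le w(N(o_i)\setminus N(c))-w(N(c)\setminus N(o_i))+y\\
&=w(N(o_i))-w(N(c))+y\ \le\ y .
\end{align*}
Together with~\eqref{eq:bad}, this gives $y>\epsilon\Delta/k\ge0$.

Next, by~\eqref{eq:outside}, \eqref{eq:marg} and the definition of $\Delta$,
\[
w(N(c))-y\ \le\ w_O(N(c))=\sco(O+c)-\sco(O)
\ \le\ (\OPT+\Delta)-(\OPT-\epsilon\Delta)\ \le\ 2\Delta .
\]
Hence $0<w(N(c))\le y+2ky/\epsilon\le3ky/\epsilon$. Some $j$ therefore satisfies
$w(N(c)\cap Y_j)\ge y/k\ge\rho\,w(N(c))$. For this pair $(c,j)$, the candidate $o_j$ lies
in the set $H$ of Line~\ref{line:H}. The refining child whose set contains $o_j$ is good,
with the same witness $O$.
\end{proof}
This proves the theorem.
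\end{proof}

\section{Lossy Kernel for \textsc{SM-MwE}}\label{sec:kernel}

From now on there is no matroid constraint. In this section the semi-ladder index is at
most $h$. We scale the weights to integers, which keeps their length polynomial.

We use one reduction rule, on both sides of the profile graph. The \emph{sieve with
parameter} $r\ge2$ takes an ordered list of vertices from one side. It scans the list and
maintains a set $P$ of \emph{kept} vertices, which is initially empty. It \emph{discards}
the current vertex $x$ if there is a probability distribution $p$ on the current set $P$
such that
\begin{equation}\label{eq:sieve}
\begin{aligned}
p(z)&\le1/r&&\text{for all }z\in P,\\
p(P\cap N(y))&\le1/r&&\text{for all $y$ on the other side with }y\notin N(x).
\end{aligned}
\end{equation}
Otherwise it adds $x$ to $P$. The test is a linear program, so the sieve runs in
polynomial time. The first vertex of the list is always kept.

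\begin{lemma}\label{lem:sieve}
The sieve has the following properties.
\begin{enumerate}
\item[\rm(a)] It keeps at most $r^{h+1}$ vertices.
\item[\rm(b)] Suppose that $r\ge2k$ and that it discards a candidate $o$. For every
$T\subseteq\Cand$ with $|T|\le k$ and every $\mu\colon\Vot\to\mathbb R_{\ge0}$, some kept
candidate $c\notin T$ precedes $o$ and satisfies
$\mu(N(c)\setminus N(o))\le2\mu(\Vot)/r$.
\item[\rm(c)] Suppose that $r=k+1$ and that it discards a voter $v$. For every
$S\subseteq\Cand$ with $|S|\le k$, some kept voter $u$ precedes $v$ and satisfies
$A_u\cap S\subseteq A_v\cap S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a subset $F$ of the list, let $\rk(F)$ be the largest $t$ for which there is a
chain $F=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_t$ with $F_s=F_{s-1}\cap N(y_s)$ for
some vertices $y_s$. Choosing $x_s\in F_{s-1}\setminus F_s$ gives a semi-ladder of order
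$t$, possibly in reverse order. So $\rk(F)\le h$.

We show that $|P\cap F|\le r^{\rk(F)+1}$ holds for all $F$ at all times. Suppose that this
first fails when $x\in F$ is added. Just before that,
$|P\cap F|=r^{\rk(F)+1}\ge r$. For $y\notin N(x)$, the set $F\cap N(y)$ is a proper subset
of $F$, so its rank is at most $\rk(F)-1$. Hence
$|P\cap F\cap N(y)|\le r^{\rk(F)}=|P\cap F|/r$. The uniform distribution on $P\cap F$ thus
satisfies~\eqref{eq:sieve}, and $x$ would have been discarded. Taking $F$ to be the whole
list proves (a).

(b) Draw $c$ from the distribution that discarded $o$, conditioned on $c\notin T$. This
event has probability at least $1-k/r\ge1/2$. So each voter outside $N(o)$ approves $c$
with probability at most $2/r$, and the expectation of $\mu(N(c)\setminus N(o))$ is at
most $2\mu(\Vot)/r$.

(c) Draw $u$ from the distribution that discarded $v$. The probability that $u$ approves a
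member of $S\setminus A_v$ is at most $k/(k+1)<1$.
\end{proof}

\paragraph{Reducing the number of candidates.}
We would like to sieve the candidates in the order of their marginal gains at an optimal
committee, which we do not know. Instead we compute a slightly larger set $Q$ whose
marginal weights are close enough. Let $L=\lceil2k\ln(3nk)\rceil$, and note that
$L\ge2k$.

\begin{lemma}\label{lem:anchor}
In polynomial time one can find $Q\subseteq\Cand$ such that $|Q|\le L$ and
$w_Q(N(c))\le4\Delta_k$ for all $c\notin Q$.
\end{lemma}
\begin{proof}
For a number $M>0$, let $f$ be the score function with the truncated weights
$\min\{\lambda^v_j,3M\}$. It is monotone and submodular. Start with $Q=\emptyset$. While
some candidate has gain $f(Q+c)-f(Q)>2M$, add a candidate of largest gain. Say that $M$
\emph{succeeds} if this process stops after at most $L$ additions. In that case, the gain
of a candidate $c\notin Q$ is a sum of truncated weights and is at most $2M$. None of its
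terms equals $3M$, so none was truncated, and $w_Q(N(c))\le2M$.

We claim that every $M\ge\Delta_k$ succeeds. Let $O$ be an optimal committee, and put
$R(Q)=f(Q\cup O)-f(Q)\ge0$. Then $R(\emptyset)\le3Mnk$. Suppose that $c$ is added with
gain $\gamma>2M$. Submodularity and the greedy choice give $R(Q)\le k\gamma$. Moreover,
\[
f((Q+c)\cup O)-f(Q\cup O)\le f(O+c)-f(O)\le\sco(O+c)-\sco(O)\le\Delta_k\le M .
\]
Therefore
\[
0\le R(Q+c)\le R(Q)+M-\gamma\le R(Q)-\gamma/2\le\bigl(1-\tfrac1{2k}\bigr)R(Q).
\]
In particular, $R(Q)\ge\gamma/2>M$ before each addition. So an $s$-th addition requires
$3nk\,e^{-(s-1)/(2k)}>1$, which implies $s\le L$.

Try $M=\frac14,\frac12,1,2,\dots$ and stop at the first success. This takes polynomially
many trials. If $\Delta_k\ge1$, then $M\le2\Delta_k$ and we are done. Otherwise
$\Delta_k=0$ and $M=\frac14$. Then the integers $w_Q(N(c))\le\frac12$, for $c\notin Q$,
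are all zero.
\end{proof}

Fix this set $Q$. For $S\subseteq\Cand$ with $|S|\le k$, define
\[
\gap(S)=\OPT_{k+1}-\sco(S),\qquad
e^+_S=\max\{w_S-w_Q,0\},\qquad e^-_S=\max\{w_Q-w_S,0\}.
\]
Then $\gap(S)\ge\Delta_k$, with equality for an optimal committee. We look for a committee
with $\gap(S)\le(1+\epsilon)\Delta_k$, which is the same as
$\sco(S)\ge\OPT_k-\epsilon\Delta_k$.

\begin{lemma}\label{lem:close}
If $|S|\le k$, then $e^+_S(\Vot)\le L\,\gap(S)$ and $e^-_S(\Vot)\le4k\,\gap(S)$.
\end{lemma}
\begin{proof}
If $e^+_S(v)>0$, then $v$ approves more members of $Q$ than of $S$, so
$v\in N(Q\setminus S)$. Hence $e^+_S(\Vot)\le\sum_{c\in Q\setminus S}w_S(N(c))$, and each
term is at most $\gap(S)$ by~\eqref{eq:marg}. In the same way,
$e^-_S(\Vot)\le\sum_{c\in S\setminus Q}w_Q(N(c))$, and each term is at most
$4\Delta_k\le4\gap(S)$ by Lemma~\ref{lem:anchor}.
\end{proof}

The next lemma bounds all the functions $e^+_S$, after normalization, by a single function
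of small total weight.

\begin{lemma}\label{lem:sens}
In polynomial time one can find $\sigma\colon\Vot\to\mathbb Q_{>0}$ such that
$\sigma(\Vot)\le(k+1)^{h+2}(1+\ln n)$ and $e^+_S(v)\le\sigma(v)\,e^+_S(\Vot)$ for every
voter $v$ and every $S$ with $|S|\le k$.
\end{lemma}
\begin{proof}
For each $j\in\{0,\dots,k\}$, order the voters by non-increasing
$a_j(v)=\max\{\lambda^v_{j+1}-w_Q(v),0\}$. Apply the sieve with $r=k+1$, and call the kept
voters layer $1$. Remove them and repeat, to get layers $2,3,\dots$, until no voter
remains. Let $\ell_j(v)$ be the layer of $v$, and put
$\sigma(v)=\sum_{j=0}^k1/\ell_j(v)$. For each $j$ there are at most $n$ layers, each of
size at most $(k+1)^{h+1}$. This gives the bound on $\sigma(\Vot)$.

Given $S$ and $v$, take $j=|A_v\cap S|$, so that $e^+_S(v)=a_j(v)$. The voter $v$ was
discarded when each of the layers $1,\dots,\ell_j(v)-1$ was formed. By
Lemma~\ref{lem:sieve}(c), each of these layers contains a voter $u$ with
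$a_j(u)\ge a_j(v)$ and $|A_u\cap S|\le j$. Such a voter has
$e^+_S(u)\ge a_j(u)\ge e^+_S(v)$. Counting $v$ as well, we get
$e^+_S(\Vot)\ge\ell_j(v)\,e^+_S(v)$.
\end{proof}

Now set
\[
\eta=\frac{\epsilon}{12kL},\qquad
r=\Bigl\lceil\frac{2(\sigma(\Vot)+1)}{\eta}\Bigr\rceil\ \ge\ 2k .
\]
Partition the candidates into groups by the value of $\lfloor\sigma(N(c))/\eta\rfloor$.
Order each group by non-increasing $w_Q(N(c))$, and apply the sieve with parameter $r$ to
it. Let $K$ be the set of all kept candidates. There are at most $r$ groups, so
$|K|\le r^{h+2}$.

\begin{lemma}\label{lem:exchange}
The set $K$ contains a committee $S$ with $\gap(S)\le(1+\epsilon)\Delta_k$.
\end{lemma}
\begin{proof}
Let $S$ be any committee with a member $o\notin K$, and let $T=S-o$. Put
$\mu=\sigma+e^-_S/e^-_S(\Vot)$, omitting the second term if $e^-_S(\Vot)=0$. Then
$\mu(\Vot)\le\sigma(\Vot)+1$. By Lemma~\ref{lem:sieve}(b), some $c\in K\setminus T$ in the
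group of $o$ has $w_Q(N(c))\ge w_Q(N(o))$ and $\mu(N(c)\setminus N(o))\le\eta$. In
particular,
\[
e^-_S(N(c)\setminus N(o))\le\eta\,e^-_S(\Vot).
\]
Since $c$ and $o$ lie in the same group, we also have
\[
\sigma(N(o)\setminus N(c))
=\sigma(N(o))-\sigma(N(c))+\sigma(N(c)\setminus N(o))\le2\eta .
\]

Let $S'=T+c$. On $N(o)\setminus N(c)$ we have $w_T=w_{S'}\le w_Q+e^+_{S'}$. On
$N(c)\setminus N(o)$ we have $w_T=w_S\ge w_Q-e^-_S$. By~\eqref{eq:swap} and
Lemmas~\ref{lem:sens} and~\ref{lem:close},
\begin{align*}
\gap(S')-\gap(S)
&\le w_Q(N(o))-w_Q(N(c))+e^+_{S'}(N(o)\setminus N(c))+e^-_S(N(c)\setminus N(o))\\
&\le2\eta\,e^+_{S'}(\Vot)+\eta\,e^-_S(\Vot)\\
&\le2\eta L\,\gap(S')+4\eta k\,\gap(S)\ \le\ \theta\,(\gap(S')+\gap(S)),
\end{align*}
where $\theta=2\eta L=\epsilon/(6k)$. As $\theta\le1/3$, this gives
\[
\gap(S')\le\frac{1+\theta}{1-\theta}\,\gap(S)\le(1+3\theta)\gap(S)
=\Bigl(1+\frac{\epsilon}{2k}\Bigr)\gap(S).
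\]
Start from an optimal committee. After at most $k$ such exchanges we have a committee
inside $K$, and its gap is at most $e^{\epsilon/2}\Delta_k\le(1+\epsilon)\Delta_k$.
\end{proof}

\paragraph{Reducing the number of voters.}
Once the candidates outside a set $K$ are deleted, we merge voters with the same approval
set by adding their weight vectors. The sums are non-increasing, and every subset of $K$
keeps its score. By Lemma~\ref{lem:ladder}(b), at most $(|K|+1)^h$ voters remain. The new
profile graph is an induced subgraph of the old one.

\paragraph{Towards the kernel.}
It remains to remove the dependence of $|K|$ on $\ln n$. As in~\cite{GJSSU}, the next
theorem counts candidates and voters; it does not shorten the weights.

\begin{theorem}\label{thm:kernel}
Given an instance of \textsc{SM-MwE} with semi-ladder index at most $h$, one can compute
in deterministic polynomial time
\begin{enumerate}
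\item[\rm(a)] a set $K$ of $(2k)^{O(h^2)}\epsilon^{-O(h)}$ candidates that contains a
committee of score at least $\OPT_k-\epsilon\Delta_k$;
\item[\rm(b)] a set $K$ of at most $\lceil2k/\epsilon\rceil^{h+1}$ candidates that
contains a committee of score at least $(1-\epsilon)\OPT_k$.
\end{enumerate}
In both cases one can also compute an instance on $K$ with at most $(|K|+1)^h$ voters in
which every subset of $K$ has its original score.
\end{theorem}
\begin{proof}
(a) Run Algorithm~\ref{alg:branch} for at most $2mn$ nodes. If it finishes, let $K$ be the
committee that it outputs. Otherwise Claim~\ref{cl:nodes} shows that
$\ln n\le(h+1)k\ln(4k^5/\epsilon)$, and we take the set $K$ of Lemma~\ref{lem:exchange}.
Its parameter satisfies
\[
r=O\bigl((k+1)^{h+4}\ln^2(3nk)/\epsilon\bigr)\le(2k)^{O(h)}\epsilon^{-3},
\]
and $|K|\le r^{h+2}$.

(b) Order all candidates by non-increasing $w_\emptyset(N(c))$. Let $K$ be the set kept by
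the sieve with $r=\lceil2k/\epsilon\rceil$. Consider a committee $T+o$ with $o\notin K$.
Let $\mu$ equal $w_\emptyset$ on $N(T)$ and zero elsewhere. Then
$\mu(\Vot)\le\sco(T)\le\OPT_k$ and $w_\emptyset-\mu\le w_T\le w_\emptyset$. For the
candidate $c$ given by Lemma~\ref{lem:sieve}(b), equation~\eqref{eq:swap} yields
\[
\sco(T+o)-\sco(T+c)\le w_\emptyset(N(o))-w_\emptyset(N(c))+\mu(N(c)\setminus N(o))
\le\epsilon\,\OPT_k/k .
\]
At most $k$ such exchanges move an optimal committee into $K$.

The statement about voters was shown above.
\end{proof}

\section{Additive Parameterized Approximation}\label{sec:additive}

Our guarantee gives the additive approximation of~\cite{GJSSU} with no further algorithm.

\begin{theorem}\label{thm:additive}
Consider an instance of \textsc{SM-MwE} with $m>k$ and semi-ladder index at most $h$. A
set of $k+1$ candidates of score at least $\OPT_k$ can be found deterministically in time
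$(2k)^{O(hk)}|I|^{O(1)}$. In polynomial time one can find $(2k)^{O(h^2)}$ candidates among
which there is such a set.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} and Theorem~\ref{thm:kernel}(a) with committee size $k+1$ and
$\epsilon=1/(k+1)$. By Lemma~\ref{lem:delta}(b), the guaranteed score is
$\OPT_{k+1}-\Delta_{k+1}/(k+1)\ge\OPT_{k+1}-\Delta_k=\OPT_k$.
\end{proof}

An instance of \textsc{Partial Set Cover} consists of a set family, positive rational
element weights $\omega$, and an attainable target $t>0$. A solution is a subfamily that
covers weight at least $t$, and $\opt$ is the least size of a solution. We view sets as
candidates and elements as voters with vectors $(\omega(v),0,0,\dots)$.

Following~\cite{LPRS}, with parameter $k$ the value of a solution $S$ is
$\min\{|S|,k+1\}$. An \emph{$\alpha$-approximate kernel} is a polynomial-time reduction to
an instance whose size is bounded in terms of $k$, together with a polynomial-time map
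that turns every $\beta$-approximate solution of the new instance into an
$\alpha\beta$-approximate solution of the old one.

\begin{theorem}\label{thm:psc}
Given $k$ and a weighted instance of \textsc{Partial Set Cover} with semi-ladder index at
most $h$, a deterministic polynomial-time algorithm either reports correctly that
$\opt>k$, or outputs an unweighted instance of size $(2k)^{O(h^3)}$ and index at most $h$
with the following properties. Its sets correspond to input sets, each of its solutions is
a solution of the input, and its optimum is at most $\opt+2$ if $\opt\le k$. Hence, for
every fixed $\epsilon>0$, there is a $(1+\epsilon)$-approximate kernel of size
$(2k)^{O(h^3)}$.
\end{theorem}
\begin{proof}
If there are at most $k$ sets, let $K$ consist of all of them. Otherwise let $K$ be the
union of the candidate sets given by Theorem~\ref{thm:additive} for the sizes
$1,\dots,k$. Then $|K|\le(2k)^{O(h^2)}$. If $\opt\le k$, then $K$ contains a solution of
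size at most $\opt+1$.

Delete the sets outside $K$ and the elements that $K$ does not cover. Merge elements that
lie in the same sets, adding their weights. This leaves $n'\le(|K|+1)^h$ elements. Let $u$
be their total weight minus $t$, so that a solution may leave weight $u$ uncovered. If
$u<0$, report that $\opt>k$. If $u=0$, output the unweighted instance in which all $n'$
elements must be covered.

Suppose that $u>0$, and put $b=|K|n'$. Replace each element $v$ by
$\min\{\lceil b\,\omega(v)/u\rceil,\,b+1\}$ unweighted copies, and require that at most
$b$ copies stay uncovered. The size and the index are as claimed.

A solution of the new instance covers every element that has $b+1$ copies. Every other
element $v$ has at least $b\,\omega(v)/u$ copies. So the uncovered weight is at most $u$.
Conversely, let $S\subseteq K$ leave weight at most $u$ uncovered. Since $K$ covers all
remaining elements, adding the best set of $K$ to $S$ leaves weight at most
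$u(1-1/|K|)$ uncovered. This amounts to at most $b(1-1/|K|)+n'=b$ copies. Thus the new
optimum is at most $\opt+2$ when $\opt\le k$.

For the last statement, first try all subfamilies of size at most $2/\epsilon$. If one of
them is a solution, we know an optimal solution. If the algorithm above reports
$\opt>k$, then every solution has the optimal value $k+1$. In both cases a trivial
instance serves as the kernel. In the remaining case we keep the parameter $k$ and lift
solutions unchanged. The optimal value grows by at most $2<\epsilon\cdot\opt$ if
$\opt\le k$, and it does not grow if $\opt>k$.
\end{proof}

If every element lies in at most three sets, then the index is at most four. So
Theorem~\ref{thm:psc} answers both forms of the question in~\cite{KSSU}.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:time-lb}
Fix a computable, non-increasing sequence of non-negative rational weights with
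$\lambda_1=1>\lambda_2$, used by all voters. Let $F$ and $g$ be computable functions, and
let $s\colon\mathbb N\to\mathbb N_{\ge1}$ be computable, non-decreasing and unbounded.
Unless $\FPT=\Wone$, no deterministic algorithm finds a committee of score at least
$(1-\epsilon)\OPT_k$ on $K_{d,d}$-free profiles in time
\[
F(k,d)\cdot(1/\epsilon)^{g(k)\,d/s(d)}\cdot|I|^{O(1)} .
\]
In particular, time $(2k/\epsilon)^{dk/s(dk)}|I|^{O(1)}$ is impossible unless
$\FPT=\Wone$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is $\Wone$-hard parameterized by the
number $\kappa\ge2$ of colors~\cite{book}. Let the graph have $\nu\ge2$ vertices, named by
distinct strings of $b=\lceil\log_2\nu\rceil$ bits, and assume that all edges join
different colors. Put $k=\kappa+\binom\kappa2$.

\emph{A packing instance.} We start with a folklore bit encoding. The universe $U$ has a
token for each color and for each unordered pair of colors. It also has an element
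$(i,j,p,\beta)$ for all colors $i\ne j$, all $p\in[b]$ and all $\beta\in\{0,1\}$. Thus
$u=|U|\le3\kappa^2b$. A vertex $x$ of color $i$ gives the set consisting of token $i$ and
all $(i,j,p,x_p)$. An edge $xy$, where $x$ has color $i$ and $y$ has color $j$, gives the
set consisting of token $\{i,j\}$, all $(i,j,p,1-x_p)$ and all $(j,i,p,1-y_p)$.

Any $k$ pairwise disjoint sets use every token once. The set of a vertex of color $i$ is
disjoint from the set of an edge with token $\{i,j\}$ exactly when the vertex is an
endpoint of the edge. All other pairs of sets with different tokens are disjoint. Hence
$k$ pairwise disjoint sets exist if and only if there is a multicolored clique. These sets
are our candidates. They are distinct, so $m\le\min\{\nu^2,2^u\}$, and we may assume that
$m\ge k$.

\emph{Removing the bicliques.} Compute $d\ge4$ with $s(d)\ge g(k)$; it depends only on
$\kappa$. Let $q=2u\lceil m^{4/d}\rceil$ and $D=uq^3$. Then
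\begin{equation}\label{eq:D}
D^d\le(64u^4)^d\,m^{12}\le F'(\kappa)\,\nu^{O(1)}
\end{equation}
for a computable function $F'$, because $b^{4d}\le(4d)!\,e^b$. Create $D$ voters $(a,z)$,
with $a\in U$ and $z\in[q^3]$. For each candidate $E\ni a$, let $(a,z)$ approve $E$ with
probability $1/q$, independently. There are no other approvals. We consider two kinds of
bad events.
\begin{itemize}
\item Two intersecting sets have no common approver. The expected number of such pairs is
at most $\binom m2(1-q^{-2})^{q^3}\le\frac12\,4^ue^{-2u}<\frac12$.
\item Some $d$ voters all approve some four candidates. The expected number of such
configurations is at most $m^4D^dq^{-4d}=m^4(u/q)^d\le2^{-d}<\frac12$.
\end{itemize}
There are at most $m^2+m^4D^d$ events. Given the outcomes of any subset of the random
choices, the conditional probability of each event is an explicit product. So the method
of conditional expectations finds an outcome with no bad event, deterministically and,
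by~\eqref{eq:D}, in FPT time. Finally, add voters who approve one candidate each, until
every candidate has exactly $D$ approvers. The profile is $K_{d,d}$-free, and two
candidates have a common approver exactly when their sets intersect.

\emph{Using the algorithm.} A committee of pairwise disjoint sets has score $kD$. Every
other committee has score at most $kD-(1-\lambda_2)$. So an approximation with
$\epsilon=(1-\lambda_2)/(2kD)$ decides whether the clique exists. By~\eqref{eq:D}, both
$|I|$ and $(1/\epsilon)^{g(k)d/s(d)}\le(1/\epsilon)^d$ are at most a computable function
of $\kappa$ times $\nu^{O(1)}$. Hence $\FPT=\Wone$. The last statement is the case
$g(k)=k$, since $s(dk)\ge s(d)$.
\end{proof}

For the kernel we use a theorem of Cygan, Grandoni and Hermelin~\cite[Theorem~1 and
Remark~1]{CGH}. It states that, unless $\collapse$, for $a\ge4$ and $\delta>0$ no
polynomial-time algorithm compresses \textsc{Dominating Set} on $a$-degenerate graphs to
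an equivalent instance, of any problem, with $O(k^{(a-1)(a-3)-\delta})$ bits.

\begin{theorem}\label{thm:size-lb}
Let $a\ge9$. Unless $\collapse$, no polynomial-time algorithm computes, for every
unweighted CC instance on a $K_{2a+2,2a+2}$-free profile, a set of $O(k^{a^2-8a-2})$
candidates that contains a committee of score at least $\OPT_k-\Delta_k$.
\end{theorem}
\begin{proof}
Take an $a$-degenerate graph with at least $k$ vertices. Make every vertex both a
candidate and a voter who approves her closed neighborhood. A $K_{2a+2,2a+2}$ in this
profile would give a $K_{a+1,a+1}$ in the graph, which degeneracy forbids. So the profile
is $K_{2a+2,2a+2}$-free and has index at most $4a+3$.

Let $K$ be the output of the supposed algorithm. Let $P$ be the set of voters kept by the
sieve with $r=k+1$, in any order, so that $|P|\le(k+1)^{4a+4}$. If the graph has a
dominating set of size $k$, then $\Delta_k=0$, and $K$ contains such a set. Conversely, if
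at most $k$ members of $K$ cover $P$, then they cover all voters, by
Lemma~\ref{lem:sieve}(c). So $k$ and the incidence matrix between $K$ and $P$ form an
equivalent instance of \textsc{Set Cover}. It has
$O(k^{a^2-4a+2})=O(k^{(a-1)(a-3)-1})$ bits, and the cited theorem applies.
\end{proof}

\section{Outlook}

For submodular Thiele rules on profiles of bounded semi-ladder index, the error of an
FPT-AS can be made an arbitrarily small fraction of the value of one seat. Without a
matroid constraint, this accuracy survives polynomial-time preprocessing. The guarantee
does not extend to all profiles of bounded VC-dimension unless $\FPT=\Wone$. Indeed, it
finds a complete cover whenever one exists, and that problem is $\Wone$-hard already at
VC-dimension two (see~\cite{KSS}).

Three questions remain. Theorem~\ref{thm:time-lb} uses small values of $\epsilon$, so it
leaves open whether time $2^{O(k)}|I|^{O(1)}$ is possible for fixed $d$ and $\epsilon$.
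Theorem~\ref{thm:kernel}(a) keeps $k^{O(h^3)}$ voters for fixed $h$ and $\epsilon$, and we
do not know whether $k^{O(h^2)}$ suffice. Finally, we have not extended
Theorem~\ref{thm:kernel}(a) to matroid constraints.

\end{document}
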